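# A Limit on Independent-Neuron Models of the Errors in Hopfield Associative Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the joint distribution of all $nm$ one-step errors of a Hebbian Hopfield memory with $n$ neurons and $m\sim n/(c\log n)$ random patterns, where $c$ is fixed. Lee, Kothari, and Shin modeled the 0/1 network by normal variables that are correlated within a neuron and independent between neurons. We prove that for $c<3$ no refinement of this kind describes the errors: their total variation distance from every model with independent neurons and exchangeable patterns tends to 1. For $c>3$ the normal model, with the signs of both invariance conditions retained, is accurate in total variation after a vanishing random perturbation of the network's bits and crosstalk. The constant 3 is therefore sharp for the perturbed network. It corresponds to $8/3$ times the load at which errors begin, and to about $n^{5/4}$ errors. For $\pm1$ neurons the same two theorems hold with the constant 1.

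## 1. Introduction

An associative memory should leave its stored patterns unchanged. In Hopfield's model [8] this amounts to $nm$ inequalities, one for each neuron in each pattern. All of them are built from the same random bits, and estimates of capacity differ mainly in how they treat the resulting dependence.

Lee, Kothari, and Shin [10] observed that, with 0/1 neurons, the noise terms of one neuron in two patterns have correlation near $1/2$, while those of two neurons have correlation near 0. They therefore used an equicorrelated normal vector for each neuron and treated the neurons as independent. We ask up to what load this describes the whole set of violated inequalities, and whether a better single-neuron distribution could extend the range.

Let $m\sim n/(c\log n)$. For $c<3$ we give an explicit test that separates the true errors from every model with independent neurons and exchangeable patterns. This lower bound holds for the exact network, and it survives perturbation. For $c>3$ we show that, after a vanishing perturbation, no test separates the errors from the signed normal model. We do not prove this second statement without the perturbation.

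Section 2 defines the error array and the perturbation. Section 3 discusses earlier work. Section 4 proves the two theorems, and section 5 compares the ranges of the different approximations. Section 6 concludes. A local limit theorem is proved in appendix A.

## 2. The Hopfield memory and its error array

Let $X_{is}$, for $1\le i\le n$ and $1\le s\le m$, be independent fair signs. Neuron $i$ is on in pattern $s$ if $X_{is}=1$. The weights are $w_{ij}=\sum_s X_{is}X_{js}$ for $i\ne j$, and $w_{ii}=0$. In pattern $s$, neuron $i$ receives the input

$$h_{is}=\sum_j w_{ij}(X_{js}+\lambda),$$

and its next state is on iff $h_{is}\ge0$. The value $\lambda=1$ gives the 0/1 network of [10], and $\lambda=0$ gives the $\pm1$ network. Throughout, $\lambda\in\{0,1\}$ and $c>0$ are fixed, and

$$m\sim\frac{n}{c\log n},\qquad \gamma=\frac{c}{1+2\lambda},\qquad N=\sqrt{m(n-1)},\qquad a=\sqrt{\frac{n-1}{m}}.$$

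Put $X_{j0}=1$ and define the *fields*

$$H_{is}=\frac1N\sum_{1\le t\le m,\ t\ne s}\ \sum_{j\ne i}X_{it}X_{jt}X_{js},\qquad 0\le s\le m. \tag{2.1}$$

Then $h_{is}/N=aX_{is}+H_{is}+\lambda H_{i0}$. We call $H_{is}+\lambda H_{i0}$ the *crosstalk*, and a pair $(i,s)$ with $s\ge1$ a *site*.

**Definition 2.1.** Let $\operatorname{err}(x,u)=\mathbf 1\{ax+u\ge0\}-\mathbf 1\{x=1\}$. The *error array* is

$$Y_{is}=\operatorname{err}(X_{is},H_{is}+\lambda H_{i0}).$$

An entry is $1$ when an off neuron turns on, $-1$ when an on neuron turns off, and $0$ otherwise.

**Definition 2.2.** For $0\le\tau\le1$, obtain $X^\tau$ by flipping each bit independently with probability $(1-\tau)/2$. Put $H^\tau=\tau H+\sqrt{1-\tau^2}\,G$, where $G$ is an independent array of independent standard normal variables. The *perturbed array* is

$$Y^\tau_{is}=\operatorname{err}(X^\tau_{is},H^\tau_{is}+\lambda H^\tau_{i0}).$$

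Thus $Y^1=Y$. We call $Y^0$ the *normal model*.

**Definition 2.3.** A random $n\times m$ array is *decoupled* if its law is unchanged when the entries of any one neuron are permuted and all other entries are left in place.

Every model with independent neurons and exchangeable patterns is decoupled, as is every mixture of such models.

## 3. Independence heuristics

### 3.1 Earlier approximations

Early estimates such as [15] treat all $nm$ inequalities as independent. For $\pm1$ neurons, McEliece, Posner, Rodemich, and Venkatesh [12] used Poisson approximation to obtain the capacities $n/(2\log n)$ for most patterns and $n/(4\log n)$ for all patterns. Bovier [1] proved sharp upper bounds on perfect retrieval. These results concern the absence of errors rather than the law of the whole array. Löwe [11] studies approximate independence under the Gibbs measure, which is a different object.

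For $\lambda=1$, the normalized crosstalk $(G_{is}+G_{i0})/\sqrt2$ of $Y^0$ is Gupta's representation [7] of correlation $1/2$, as used in [10]. That paper applies the off-state inequality at every site, with correlation $(m-2)/(2m-1)$. We take the limiting correlation and let each bit select its own inequality. Our lower bound covers both versions, since both are decoupled.

### 3.2 The present approach

Given $w_{ij}$, the crosstalks of neurons $i$ and $j$ have correlation about $w_{ij}/m$. This has mean zero, so a covariance calculation misses it, but a count of signed four-cycles detects its square.

Signed subgraph counts were introduced for detecting geometry by Bubeck, Ding, Eldan, and Rácz [3]. The closest results we know are those of Brennan, Bresler, and Huang [2] on masked Wishart matrices, where four-cycles play the leading role for bipartite masks, and those of Göbel, Pappik, and Schiller [6] on noisy bipartite geometric graphs. There the entries depend on inner products of independent Gaussian vectors. Here they depend on a cubic form in a single sign matrix, and the data determine which entries matter.

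For the positive result we use iterated integration by parts, in the spirit of [13], and count the resulting terms by Euler's formula, as in random matrix theory [5]. Comparing laws after applying a noise operator is customary in work on the low-degree heuristic; see [9].

## 4. The range of the multivariate normal approximation

We write $A\preceq B$ for $|A|\le n^{o(1)}B$. A quantity is *negligible* if it is $O(n^{-K})$ for every fixed $K$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$.

We use the hypercontractive inequality $\|g\|_q\le(q-1)^{d/2}\|g\|_2$ for $q\ge2$ and polynomials $g$ of degree $d$ in independent fair signs [14, Theorem 9.21]. With $q=\log^2n$ and $d$ bounded, it gives

$$g\preceq\|g\|_2\quad\text{outside an event of negligible probability.} \tag{4.1}$$

### 4.1 A bounded number of fields

Fix a set $I$ of neurons and a set $S$ of patterns, both of bounded size. The bits $X_{is}$ with $i\in I$ and $s\in S$ form the *corner*. Those satisfying exactly one of these conditions form the *border*. For $i,j\in I$ and $s,t\in S\cup\{0\}$ put

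$$R_{ij}=\sum_{u\notin S\cup\{0\}}X_{iu}X_{ju},\qquad Q_{st}=\sum_{k\notin I}X_{ks}X_{kt}.$$

On $I\times(S\cup\{0\})$, equation (2.1) splits as $H=B+\mu+\mu'$, where

$$NB_{is}=\sum_{t\notin S\cup\{0\},\ j\notin I}X_{it}X_{jt}X_{js},$$

$$N\mu_{is}=\sum_{j\in I\setminus i}R_{ij}X_{js}+\sum_{t\in S\setminus s}Q_{st}X_{it},\qquad N\mu'_{is}=\sum_{j\in I\setminus i,\ t\in S\setminus s}X_{it}X_{jt}X_{js}.$$

Given the border, $B$ is a linear function of independent signs, with covariance $\Sigma=R\otimes Q/N^2$.

Call the border *regular* if two conditions hold:

- The off-diagonal entries of $R$ and $Q$ are at most $\sqrt n\log n$ in absolute value.
- Every sign vector occurs at least half as often as expected among the $(X_{it})_{i\in I}$ with $t\notin S\cup\{0\}$, and likewise among the $(X_{js})_{s\in S}$ with $j\notin I$.

Irregular borders have negligible probability by Hoeffding's inequality. For a regular border, $\Sigma-\mathrm{Id}\preceq n^{-1/2}$, $\mu\preceq n^{-1/2}$, and $\mu'\preceq n^{-1}$, entry by entry.

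**Proposition 4.1.** Let $\tilde H=\tau H+\sigma G$ with $\tau^2+\sigma^2\le1$. If $\theta$ is a unit vector with boundedly many nonzero entries and $0\le x=O(\sqrt{\log n})$, then $\mathbf P(\langle\theta,\tilde H\rangle\ge x)\preceq e^{-x^2/2}$.

**Proof.** Choose $I,S$ to cover the support of $\theta$, and condition on a regular border. Then $\langle\theta,\tau B+\sigma G\rangle$ is subgaussian with variance proxy $1+o(1)$, and $\mu+\mu'=o(1)$. ∎

A *term of order $k$* will mean a monomial of degree at most $2k$ in the corner bits and the fields, multiplied by a coefficient $\preceq n^{-k/2}$ that may depend on the border. Define

$$\mathcal L=\sum_s\sum_{i<j}\frac{R_{ij}}mH_{is}H_{js}+\sum_i\sum_{s<t}\frac{Q_{st}}nH_{is}H_{it}+\langle H,\mu\rangle+\langle H,\mu'\rangle. \tag{4.2}$$

Its first three parts have order 1, and the last has order 2.

**Proposition 4.2.** Let $|I|=|S|=100$ and fix $K$. Condition on a regular border and on the products of the corner bits along every row and column. Up to $O(n^{-K})$ in total variation, the joint law of the corner and the fields on $I\times(S\cup\{0\})$ is an average of measures $D\cdot\mathbf P_0$, restricted to $|H|_\infty\le\log n$, with these properties.

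(a) Under $\mathbf P_0$, any 99 corner bits are independent and fair. Given the corner, the fields are independent. The field $H_{is}$ has weights proportional to $\varphi$ on a progression of step $8/N$, which depends on the corner only through $X_{is}$.

(b) Up to an error $\preceq n^{-5/2}$, the density $D$ is a sum of boundedly many terms of orders $k\le4$. Its terms of degree exactly $2k$ are those in the expansion of $e^{\mathcal L}$.

**Proof.** See appendix A. ∎

**Remark.** Since $D=1+o(1)$, a site is in error with probability $(1+o(1))\bar\Phi(a/\sqrt{1+\lambda})$. The expected number of errors is therefore

$$n^{2-c/(2+2\lambda)+o(1)}. \tag{4.3}$$

For $1-\tau=(\log n)^{-5}$, the perturbation moves each crosstalk by less than $1/\log n=o(1/a)$, outside a negligible event. It flips each bit with probability $o(1)$. Hence the expected number of entries it changes is a vanishing fraction of the expected number of errors.

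### 4.2 The lower bound

Group the patterns into pairs $\pi=\{2k-1,2k\}$. A *cell* $(i,\pi)$ consists of two sites, and its value is $Z_{i\pi}=Y^\tau_{i,2k-1}-Y^\tau_{i,2k}$. A *rectangle* $C$ is the set of four cells given by two neurons and two pairs. Let $Z_C$ be the product of their values.

**Proposition 4.3.** Let $1/2\le\tau\le1$. Then $\kappa=\mathbf EZ_C$ is positive for large $n$ and equals $n^{-1-2\gamma+o(1)}$. If $C$ and $C'$ share $x$ neurons and $y$ pairs, then

$$\mathbf EZ_CZ_{C'}\preceq n^{-2+xy/2-\gamma(4-x)}. \tag{4.4}$$

If $x=y=0$, then $\mathbf EZ_CZ_{C'}=(1+o(1))\kappa^2$.

**Proof.** Apply Proposition 4.2 with $K$ large and with $I,S$ containing the rectangles. We integrate each term of $D$ under $\mathbf P_0$. Removing the restriction on $|H|_\infty$ has negligible effect.

Condition on all $H_{i0}$ and $G_{i0}$, which may be assumed at most $\log n$ in absolute value, and put $b_i=\lambda H^\tau_{i0}$. The rectangles and the term involve at most 24 sites, and these sites are now independent.

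*Single cells.* Define $\omega(b)=\exp(-(a-|b|)_+^2/2)$ and

$$\alpha(b)=\tfrac\tau2\big(\varphi(a-b)+\varphi(a+b)\big),\qquad \beta(b)=-\tfrac\tau2\big(\bar\Phi(a-b)+\bar\Phi(a+b)\big).$$

If $H_{is}$ were exactly normal, the two sites of a cell would have the same mean. The products $Y^\tau_{is}H_{is}$ and $Y^\tau_{is}X_{is}$ would have means $\alpha(b_i)$ and $\beta(b_i)$.

Given $X_{is}$ and $X^\tau_{is}$, the probability of an error is a monotone function $\psi$ of $H_{is}$, with $\int\psi\varphi\le\omega(b_i)$. For bounded $k$, the total variation of $u^k\varphi(u)\psi(u)$ is at most $2\int|(u^k\varphi)'|\psi\preceq\omega(b_i)$. Replacing the integrals by sums of step $8/N$ therefore costs $\preceq\omega(b_i)/n$. Up to errors of this size,

$$\mathbf E_0Z_{i\pi}=0,\qquad \mathbf E_0Z_{i\pi}H_{is}=\epsilon_s\alpha(b_i),\qquad \mathbf E_0Z_{i\pi}X_{is}=\epsilon_s\beta(b_i) \tag{4.5}$$

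for $s\in\pi$, where $\epsilon_s=(-1)^{s+1}$. Moreover, $Z_{i\pi}$ or $Z_{i\pi}^2$ times any bounded-degree monomial in the cell's variables has absolute mean $\preceq\omega(b_i)$.

*Averages over $b_i$.* Moving $b$ by $O(1/N)$ changes $\varphi,\alpha,\beta,\omega$ by a relative amount $\preceq1/n$. In averages of their products we may therefore take $b_i\sim\mathbf N(0,\lambda)$, with that relative error. For this distribution,

$$A:=\mathbf E\alpha^2\asymp e^{-a^2/(1+2\lambda)}=n^{-\gamma+o(1)},\qquad \mathbf E\omega^2\preceq n^{-\gamma},\qquad \mathbf E\beta^2=O(A). \tag{4.6}$$

The first two statements are Gaussian integrals. The third follows from $\mathbf E\bar\Phi(a-b)^2\le\mathbf P(2b+G_1+G_2\ge2a)\le e^{-a^2/(1+2\lambda)}$.

*Sizes of the terms.* Let $d$ be the number of cells that occur exactly once in the product, and let $\ell$ be the number of neurons involved. Thus $(d,\ell)=(4,2)$ for $Z_C$, and $(d,\ell)=(8-2xy,4-x)$ for $Z_CZ_{C'}$. Every neuron carries at least two distinct cells.

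By (4.5) and (4.6), a term of order $k$ that meets $d'$ of the $d$ cells contributes

$$\preceq n^{-k/2-(d-d')-\gamma\ell}.$$

Since $d'\le2k$, this is $\preceq n^{-d/4-\gamma\ell}$. It is smaller by a further factor $n^{-1/2}$ unless $d'=d=2k$. The error in $D$ contributes $\preceq n^{-5/2-\gamma\ell}$, which also has this further factor. This proves (4.4).

*The leading terms.* These come from $e^{\mathcal L}$ and contain exactly one variable from each cell. For $C=\{i,j\}\times\{\pi,\pi'\}$, equations (4.2) and (4.5) give their sum as

$$\begin{aligned}
&4R_{ij}^2\Big(\frac{\alpha_i\alpha_j}m+\frac{\alpha_i\beta_j+\beta_i\alpha_j}N\Big)^2
+\tilde Q^2\Big(\frac{\alpha_i^2}n+\frac{2\alpha_i\beta_i}N\Big)\Big(\frac{\alpha_j^2}n+\frac{2\alpha_j\beta_j}N\Big)\\
&\qquad+\frac8N\beta_i\beta_j(\alpha_i\beta_j+\beta_i\alpha_j).
\end{aligned} \tag{4.7}$$

Here $\alpha_i=\alpha(b_i)$, $\beta_i=\beta(b_i)$, and $\tilde Q=\sum_{s\in\pi,t\in\pi'}\epsilon_s\epsilon_tQ_{st}$.

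Average over $b_i$, $b_j$, and the border, using $m/N=1/a\to0$ and $\mathbf ER_{ij}^2=m-100$. The first part gives $(4+o(1))A^2/m$. The second is nonnegative after averaging, because its last two factors are independent with equal means. The third is $O(A^2/N)=o(A^2/m)$. Together with the upper bound already proved, this gives the assertion about $\kappa$.

Finally, let $x=y=0$. A monomial of $\mathcal L$ supported on $C\cup C'$ is then supported on just one rectangle. The leading terms therefore sum to the product of two copies of (4.7). These copies depend on disjoint sets of border bits and of the $b_i$, so the mean factors. ∎

**Theorem 4.1.** Let $c<1+2\lambda$. Then $d_{\rm TV}(Y^\tau,Y')\to1$, uniformly over all decoupled arrays $Y'$ and all $1/2\le\tau\le1$. In particular this holds for the exact error array $Y$.

**Proof.** Put $T=\sum_CZ_C$ and $U=\sum_CZ_C^2$, and consider the event $T>\sqrt U\log n$.

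In a decoupled array, multiplying the cell values by independent fair signs preserves their law. Given the absolute values, the $Z_C$ are therefore centered and orthogonal. The event has probability at most $(\log n)^{-2}$ by Chebyshev's inequality.

For $Y^\tau$, Proposition 4.3 gives $\mathbf ET=n^{3-2\gamma+o(1)}$. There are $O(n^{8-x-y})$ pairs of rectangles sharing $x$ neurons and $y$ pairs. By (4.4), their contribution to $\mathbf ET^2/(\mathbf ET)^2$ is

$$\preceq n^{-x(1-\gamma)-y(1-x/2)}.$$

Since $\gamma<1$, this tends to 0 unless $x=y=0$. Hence $T/\mathbf ET\to1$ in probability. Also $\mathbf EU\preceq n^{4-2\gamma}$ by (4.4). Since $3-2\gamma>2-\gamma$, the event has probability tending to 1. ∎

### 4.3 The matching upper bound for perturbed arrays

Assume now that $\gamma>1$. Let $\eta=n^{-o(1)}$ satisfy $0<\eta\le1/\log n$, let $0<\tau\le\sqrt{1-\eta^2}$, and put

$$\sigma=\sqrt{1-\tau^2-\eta^2},\qquad \tilde H=\tau H+\sigma G,\qquad \varepsilon=1/400.$$

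Let $V=(X,H)$ be the vector of all bits and fields, omitting the $H_{i0}$ if $\lambda=0$. Each coordinate sits on an edge $(i,s)$ of the complete bipartite graph between the neurons and $\{0,\dots,m\}$.

We define a random set $\mathcal E$ of *active* edges.

- If $\lambda|\tilde H_{i0}|>1.5\sqrt{\log n}+1$ for some $i$, then $\mathcal E$ is empty.
- Otherwise a site is active if $|\tilde H_{is}+\lambda\tilde H_{i0}|\ge a-1$.
- In the latter case, for $\lambda=1$, the edge $(i,0)$ is active if $|\tilde H_{i0}|\ge0.1\sqrt{\log n}$ or some site of neuron $i$ is active.

**Proposition 4.4.** A given edge is active with probability $\preceq n^{-\varepsilon}$. Two given distinct sites are active with probability $\preceq n^{-\gamma}$. Two given distinct sites at each of two neurons are all active with probability $\preceq n^{-2\gamma}$. Outside a negligible event, $\mathcal E$ has maximum degree at most $n^{1-\varepsilon}$.

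**Proof.** If two sites are active, some signed sum of their two values $\tilde H_{is}+\lambda\tilde H_{i0}$ is at least $2(a-1)$. Its coefficient vector has squared norm at most $2+4\lambda$. For four sites these numbers are $4(a-1)$ and $4+8\lambda$. Proposition 4.1 gives the second and third assertions.

Since $c>1+2\lambda$, for large $n$ an active site has $|\tilde H_{is}|\ge0.1\sqrt{\log n}$. An active edge $(i,0)$ has either $|\tilde H_{i0}|\ge0.1\sqrt{\log n}$ or $|\tilde H_{is}|\ge1.6\sqrt{\log n}$ for some $s$.

By Proposition 4.1, boundedly many distinct fields exceed given levels $x_e$ in absolute value with probability $\preceq\exp(-\sum x_e^2/2)$. So, for fixed $q$, any $q$ distinct sites, or any $q$ distinct edges at 0, are all active with probability

$$\preceq(n^{-0.005}+n^{1-1.28})^q\preceq n^{-2\varepsilon q}.$$

The case $q=1$ gives the first assertion. Markov's inequality for the $q$th factorial moments of the degrees, with $q$ arbitrarily large, gives the last. ∎

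Fix a function $\phi$ from arrays to $[0,1]$, and set

$$\Psi(x,u)=\phi\big((\operatorname{err}(x_{is},u_{is}+\lambda u_{i0}))_{i,s}\big)\ \mathbf 1\{\lambda\max_i|u_{i0}|\le1.5\sqrt{\log n}\}.$$

For $x$ with entries in $[-1,1]$, and with $G$ held fixed, define

$$F(x,u)=\tau^{-1}\,\mathbf E_{\xi,G'}\Psi(\xi,\ \tau u+\sigma G+\eta G').$$

Here the $\xi_{is}$ are independent signs with means $\tau x_{is}$, and $G'$ is a fresh standard normal array. The generator identities for the bit-flip and Ornstein–Uhlenbeck semigroups give

$$\frac d{d\tau}\mathbf E\Psi(X^\tau,H^\tau)=\mathbf E\Big[\langle V,\nabla F(V)\rangle-\sum_{e\text{ a field}}\partial_e^2F(V)\Big]. \tag{4.8}$$

For a list $\mathbf e=(e_1,\dots,e_L)$ of coordinates, write $\mathbf e\subset\mathcal E$ if all its edges are active.

**Proposition 4.5.** Fix $L\ge1$. At every point $\sum_{\mathbf e}(\partial_{\mathbf e}F)^2\preceq1$, and $\partial_{\mathbf e}F=0$ if $\mathbf e$ repeats a bit. If $|u-H|_\infty\le1/4$ and $\mathbf e\not\subset\mathcal E$, then $\partial_{\mathbf e}F(x,u)$ is negligible.

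**Proof.** The function $F$ is affine in each bit. For lists without repeated bits, differentiating the law of $(\xi,G')$ gives $\partial_{\mathbf e}F=\tau^{-1}\mathbf E[\Psi\chi_{\mathbf e}]$. Here $\chi_{\mathbf e}$ has a factor $\tau\xi/(1+\tau x\xi)$ for each listed bit, and a Hermite factor $(\tau/\eta)^k\mathrm{He}_k(G'_e)$ for each field listed $k$ times.

The functions belonging to different multisets are orthogonal, and $\|\chi_{\mathbf e}\|_2^2\le L!(\tau/\eta)^{2L}$. Bessel's inequality gives the first assertion.

Outside a negligible event, $\eta|G'|_\infty\le1/8$. Then $\Psi$ agrees with a function that does not depend on a given inactive coordinate of the list. That function is orthogonal to $\chi_{\mathbf e}$, and the Cauchy–Schwarz inequality gives the last assertion. ∎

Consider a list with no repeated bit and with $r\ge1$ field entries. A *diagram* chooses one monomial of $V_e$ for each entry $e$, in such a way that the chosen monomials are connected through shared variables. Its *product* is their product, reduced by $X_{is}^2=1$.

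The *labels* of a diagram are the neurons and the elements of $\{0,\dots,m\}$ occurring in it. A label is *listed* if it is an endpoint of an edge of the list. It is *outer* if it is listed or is an endpoint of a variable of the product, and *inner* otherwise. Give outer labels weight 1 and inner labels weight 2. Let $\mathrm{wt}$ be the total weight and $\ell$ the number of listed labels.

**Proposition 4.6.** Every diagram satisfies

$$\mathrm{wt}\le2r+2,\qquad \mathrm{wt}\le\ell+\tfrac53r+2.$$

Suppose the product is 1, $\mathrm{wt}=2r+2$, and the list is not of the form $(e,e)$. Then the list contains two distinct sites. If in addition the label 0 is absent, it contains two distinct sites at each of two neurons.

**Proof.** Represent the monomial $X_{it}X_{jt}X_{js}$ of $H_{is}$ by a square with the four distinct corner labels $i,t,j,s$, and mark its side $is$. Glue equally labeled unmarked sides in pairs, leaving at most one of each kind. This produces connected surfaces with boundary, which we call pieces.

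Every boundary vertex has an outer label. Indeed, a leftover side is a listed bit, a variable of the product, or a side $j0$. In the last case 0 is listed. If $j$ is not listed, the number of unmarked sides at label $j$ is even, so some side $jt$ with $t\ge1$ is also left over, and $j$ is outer.

Suppose piece $k$ has $r_k$ squares, $u_k$ interior vertices, and $b_k$ boundary vertices. It has $b_k$ boundary sides, so its Euler characteristic is $u_k+b_k/2-r_k$. This is at most 1, with equality only for a disc. Hence the labels on the piece have weight at most

$$2u_k+b_k\le2r_k+2.$$

Order the pieces so that each one after the first has a variable in common with an earlier one. The two labels of that side have already been counted, so the piece adds weight at most $2r_k$. This proves the first inequality.

The marked sides of piece $k$ cover at least $r_k$ boundary vertices. Its unlisted labels thus have weight at most $r_k+2$, which is at most $5r_k/3$ when $r_k\ge3$. For a later piece with $r_k\le2$, the common side and the marked side of the same square cover at least three labels. That piece adds unlisted weight at most $2r_k-1\le5r_k/3$. This proves the second inequality.

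Now suppose the product is 1 and $\mathrm{wt}=2r+2$. The first piece must be a disc whose vertices have distinct labels and whose interior vertices are inner. The side it has in common with the second piece, if there is one, must have two outer labels.

If the boundary of the disc has length at least 4, the conclusions follow, because every boundary side not ending at 0 is in the list. If the length is 2, the disc consists of two squares glued along all their unmarked sides. Each of these sides has an inner label, so there is no second piece, and the list is $(e,e)$. ∎

**Proposition 4.7.** Uniformly in $\phi$ and $\tau$, the right side of (4.8) is $\preceq n^{-\delta}$, where $\delta=\frac12\min(\gamma-1,\varepsilon)$.

**Proof.** For a multilinear polynomial $g$ and a site $\nu$, let $g^{[\nu]}$ be the sum of its terms containing $X_\nu$. Let $g^{(\nu)}$ be the same sum with each term divided by its degree. Then $g=\mathbf Eg+\sum_\nu g^{(\nu)}$. Flipping $X_\nu$ negates $g^{(\nu)}$ and sends $V$ to $V-2V^{[\nu]}$. For any function $J$ we obtain

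$$\mathbf E[gJ(V)]=\mathbf Eg\,\mathbf EJ(V)+\tfrac12\sum_\nu\mathbf E\big[g^{(\nu)}\big(J(V)-J(V-2V^{[\nu]})\big)\big].$$

For a tensor $g$ indexed by lists of length $L$, define

$$\Gamma_kg=\frac{(-2)^{k-1}}{k!}\sum_\nu g^{(\nu)}\otimes(V^{[\nu]})^{\otimes k}.$$

Taylor's formula to order $K$, applied conditionally on $G$, gives

$$\mathbf E\langle g,\nabla^LF\rangle=\mathbf E\langle\mathbf Eg,\nabla^LF\rangle+\sum_{k=1}^K\mathbf E\langle\Gamma_kg,\nabla^{L+k}F\rangle+\text{remainder}. \tag{4.9}$$

Start with $g=V$, which has mean zero. Apply (4.9) to every resulting tensor with $L<L_0:=200/\varepsilon$. The constant $K$ is chosen below. After boundedly many steps there remain mean terms, stopped terms with $L\ge L_0$, and Taylor remainders. All are polynomially bounded, so negligible events may be discarded. Lists with repeated bits contribute nothing.

By induction on the steps, each entry $g_{\mathbf e}$ with $L\ge2$ and no repeated bit is $N^{-r}$ times a sum of products of diagrams, with bounded coefficients. Classify diagrams by *shape*: the types of the coordinates, the equalities among labels, and the positions of the label 0. There are boundedly many shapes. The list and the product determine the set of outer labels. Thus one shape contributes

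$$O\big(N^{-r}n^{\#\text{inner labels}}\big) \tag{4.10}$$

to any one Fourier coefficient of $g_{\mathbf e}$.

*Mean terms.* For a field $e$ we have $\mathbf E(\Gamma_1V)_{(e,e)}=\mathbf EV_e^2$, which is $1$ or $1-1/m$. These entries cancel the second derivatives in (4.8). By Propositions 4.4 and 4.5, what is left is $\preceq m^{-1}(\mathbf E|\mathcal E|)^{1/2}\preceq n^{-\varepsilon/2}$, up to a negligible amount.

For the other entries, Proposition 4.5 and the Cauchy–Schwarz inequality reduce the task to proving

$$\sum_{\mathbf e}(\mathbf Eg_{\mathbf e})^2\,\mathbf P(\mathbf e\subset\mathcal E)\preceq n^{-2\delta}.$$

Only diagrams with product 1 occur. By (4.10), a shape contributes $\preceq n^{z}\max_{\mathbf e}\mathbf P(\mathbf e\subset\mathcal E)$. Here $z=\mathrm{wt}-2r$ if the label 0 is absent. If it is present, then $z=\mathrm{wt}-2r-1$, because that label is not summed over. Propositions 4.4 and 4.6 leave three cases.

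- If $z=2$, the list has two sites at each of two neurons. The contribution is $\preceq n^{2-2\gamma}$.
- If $z=1$, the list has two distinct sites. When 0 is present this follows from the equality case of Proposition 4.6. When 0 is absent, the number of listed labels is odd, hence at least 3. The contribution is $\preceq n^{1-\gamma}$.
- If $z\le0$, the contribution is $\preceq n^{-\varepsilon}$.

*Stopped terms.* By (4.1) we may assume $g_{\mathbf e}\preceq\|g_{\mathbf e}\|_2$ for all lists at once. We may also assume the degree bound of Proposition 4.4.

The graph of a list has no isolated vertex, so it has a spanning forest with at least $\ell/2$ edges. For any $\mathcal E$ obeying the degree bound, the listed labels can therefore be chosen in at most $n^{\ell-\varepsilon\ell/2}$ ways with $\mathbf e\subset\mathcal E$. By Parseval's identity and (4.10),

$$\sum_{\mathbf e\subset\mathcal E}\|g_{\mathbf e}\|_2^2\preceq\max_{\text{shapes}}n^{\mathrm{wt}-2r-\varepsilon\ell/2}.$$

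The exponent is at most $2-\varepsilon r/12$. For $\ell\ge r/6$ this follows from the first inequality of Proposition 4.6, and otherwise from the second. Every listed bit occurs in a field monomial, so $L\le4r$. The exponent is thus below $-2$, and by Proposition 4.5 the stopped terms are $\preceq n^{-1}$.

*Taylor remainders.* Let $\nu=(j,t)$. The polynomial $H^{[\nu]}_{is}$ has at most $n$ monomials if $i=j$ or $s=t$, and at most one otherwise. By (4.1) it is $\preceq n^{-1/2}$ in the first case and $\preceq n^{-1}$ in the second.

Proposition 4.5 therefore applies along the whole segment from $V$ to $V-2V^{[\nu]}$. The degree bound gives $\sum_{e\in\mathcal E}(H^{[\nu]}_e)^2\preceq n^{-\varepsilon}$. The vector $V^{[\nu]}$ has only one nonzero bit coordinate, and a nonzero derivative uses it at most once. On the segment, then,

$$\big\langle\nabla^{K+1}\partial_{\mathbf e}F,(V^{[\nu]})^{\otimes(K+1)}\big\rangle\preceq n^{-\varepsilon K/2}.$$

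For $L<L_0$ we have $\sum_{\nu,\mathbf e}|g^{(\nu)}_{\mathbf e}|=O(n^{4L_0+2})$. Taking $K=(8L_0+6)/\varepsilon$ makes the remainders $\preceq n^{-1}$. ∎

**Theorem 4.2.** Let $c>1+2\lambda$, and let $\tau_n\in[0,1)$ satisfy $1-\tau_n\ge n^{-o(1)}$. Then

$$d_{\rm TV}(Y^{\tau_n},Y^0)\le n^{-\delta+o(1)},\qquad \delta=\tfrac12\min\Big(\frac c{1+2\lambda}-1,\ \frac1{400}\Big).$$

**Proof.** Take $\eta=\min(\sqrt{1-\tau_n^2},\,1/\log n)$. Integrate (4.8) from 0 to $\tau_n$ and apply Proposition 4.7. By Proposition 4.1, removing the indicator from $\Psi$ changes either endpoint by $\preceq n\cdot n^{-9/8}$. Finally take the supremum over $\phi$. ∎

## 5. Results

For $\pm1$ neurons the normal model has independent entries, so full independence remains accurate for the perturbed array whenever $c>1$. For 0/1 neurons the correlation identified in [10] is essential.

**Corollary 5.1.** Let $\lambda=1$ and $3<c<8$, and take $\tau_n$ as in Theorem 4.2. Then the total variation distance between $Y^{\tau_n}$ and any array with i.i.d. entries tends to 1.

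**Proof.** By Theorem 4.2 it suffices to consider $Y^0$. A given neuron has an error with probability $o(1)$, since $m\bar\Phi(a-\log\log n)\to0$. With probability tending to 1, some $|G_{i0}|$ equals $(\sqrt2+o(1))\sqrt{\log n}$, and that neuron has $n^{\sqrt{2c}-c/2+o(1)}$ errors. So, with probability tending to 1, at least half the neurons have no error while some neuron has more than $\log^2n$.

Now let i.i.d. entries be nonzero with probability $p$. The first property has probability $o(1)$ if $mp\ge\log n$, and the second has probability $o(1)$ if $mp<\log n$. ∎

Table 1 collects the critical loads. Its first and last rows come from (4.3). Its middle rows concern the perturbed array, with for example $\tau=1-(\log n)^{-5}$. The boundary values of $c$ are not treated.

| | 0/1 neurons | $\pm1$ neurons |
|---|---|---|
| Expected number of errors tends to 0 below | $n/(8\log n)$ | $n/(4\log n)$ |
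| I.i.d. entries are accurate below | $n/(8\log n)$ | $n/\log n$ |
| The normal model is accurate below | $n/(3\log n)$ | $n/\log n$ |
| Every decoupled model fails above (also without perturbation) | $n/(3\log n)$ | $n/\log n$ |
| Expected errors at the preceding load | $n^{5/4+o(1)}$ | $n^{3/2+o(1)}$ |

Table 1: Critical numbers of patterns for the different approximations.

## 6. Conclusion

The model of Lee, Kothari, and Shin was proposed to compute one probability. With both signs retained, it describes the entire perturbed error array, over a range $8/3$ times as long as that of the i.i.d. model. Beyond $n/(3\log n)$ patterns, no choice of single-neuron distribution can repair it, because the assumption of independent neurons itself fails.

That failure is proved for the exact network. Whether Theorem 4.2 also holds at $\tau=1$ remains open.

## Appendix A. A local limit theorem and Proposition 4.2

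The argument is the classical Fourier proof of a lattice Edgeworth expansion [4], with attention to the coset that carries the distribution.

*The lattice.* Put $d=100\cdot101$, $p_t=(X_{it})_{i\in I}$, and $q_j=(X_{js})_{s\in S\cup\{0\}}$. Let $\Lambda\subset\mathbf Z^d$ be generated by the vectors $2p\otimes q$, where $p,q$ are sign vectors and $q_0=1$. Write $\mathbf u_i,\mathbf u_s$ for unit coordinate vectors. Sums and differences of generators show that $\Lambda$ contains every $4\mathbf u_i\otimes q$, every $4p\otimes\mathbf u_s$, and $8\mathbf Z^d$.

The numbers $NH_{is}+(n+m-1)X_{is}$ for $s\ge1$, and $NH_{i0}+m$, are the entries of

$$\sum_{t=1}^m\sum_{j=1}^nX_{jt}\,p_t\otimes q_j\equiv\Big(\sum_tp_t\Big)\otimes\Big(\sum_jq_j\Big)\pmod\Lambda.$$

The conditioning fixes both sums on the right modulo 4, so it fixes this coset of $\Lambda$. Split the coset into cosets of $8\mathbf Z^d$. Each of them defines a law $\mathbf P_0$ as in (a), with the corner uniform subject to its row and column products.

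Under this law, the product of a set of corner bits has mean zero unless the set is a symmetric difference of rows and columns. A nonempty set of that kind has at least 100 elements. Hence any 99 bits are independent and fair.

*The density.* Given the border and the corner, $NB$ lies in one coset of $\Lambda$. Its characteristic function is

$$\prod_{t\notin S\cup\{0\},\ j\notin I}\cos\langle\theta,p_t\otimes q_j\rangle.$$

Let $\Lambda^*=\{\theta:\langle\theta,\Lambda\rangle\subset2\pi\mathbf Z\}$. By regularity, every $p\otimes q$ occurs at least a constant times $N^2$ times. These vectors span $\mathbf R^d$, and all the cosines have modulus 1 only on $\Lambda^*$. By compactness, the modulus of the product is at most $\exp(-c'N^2\operatorname{dist}(\theta,\Lambda^*)^2)$ for some $c'>0$.

Fourier inversion on $\mathbf R^d/\Lambda^*$ may thus be restricted to $\theta=\vartheta/N$ with $|\vartheta|\le\log n$, at negligible cost. There the logarithm of the product is

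$$-\tfrac12\vartheta^{T}\Sigma\vartheta+N^{-2}P_4(\vartheta)+N^{-4}P_6(\vartheta)+\cdots,$$

where each $P_k$ is homogeneous of degree $k$ with coefficients bounded in $n$. Expand the exponential to a sufficiently high fixed order and integrate. For any fixed $K'$ and any admissible value $b$ with $|b|_\infty\le2\log n$,

$$\mathbf P(B=b)=\frac{\operatorname{covol}\Lambda}{N^d}\,\varphi_\Sigma(b)\Big(1+N^{-2}P(b)+O(n^{-4+o(1)})\Big)+O(n^{-K'}).$$

Here $\varphi_\Sigma$ is the centered normal density with covariance $\Sigma$, and $P$ has degree 4 and bounded coefficients. Take $K'=K+d+1$, so that the additive errors sum to $O(n^{-K})$.

There are $8^d/\operatorname{covol}\Lambda$ cosets of $8\mathbf Z^d$ in $\Lambda$. By Poisson summation, the weights $(8/N)\varphi$ on a progression of step $8/N$ sum to 1 up to a negligible error. The event $|H|_\infty>\log n$ is also negligible. This gives the asserted average of measures, with

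$$D=\frac{\varphi_\Sigma(H-\mu-\mu')}{\varphi_{\mathrm{Id}}(H)}\Big(1+N^{-2}P(H-\mu-\mu')+O(n^{-4+o(1)})\Big).$$

Finally expand $\Sigma^{-1}$ and $\log\det\Sigma$ about the identity. Up to an error $\preceq n^{-5/2}$, $\log D$ equals $\mathcal L$ plus terms of three kinds:

- terms of degree at most 2 and order at least 2;
- terms of degree at most 4 and order at least 3, which contain one factor of $\mu'$ or come from $P$;
- terms of degree at most 6 and order 4, which come from $|\mu'|^2$.

Each of these has degree strictly less than twice its order. Exponentiating proves (b). ∎
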